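# Exact Tuning of Robust Optimization: Concave Utilities on Smooth, Positively Curved Supports in Dimension at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the uncertainty sets in sample-based Robust Optimization (RO) can be if the robust value is to underestimate the expected value of every concave utility. The samples are drawn from a continuous positive density on a convex body in $\mathbb R^m$ with $C^2$ boundary and positive curvature. For fixed $m\ge4$ we show that, with probability tending to one, the smallest such radius is *exactly* the radius at which the convex hull of the uncertainty sets covers the support. At this radius the robust model also certifies all convex chance constraints above any fixed positive level. Below it, the model can overfit by an arbitrary amount. The radius has order $(\log n/n)^{2/(m+1)}$, far below what is needed for the equivalent set of distributions to contain the true one. A leave-one-out rule, which needs neither the density nor the support, attains it within a factor $1+o(1)$. The statement on expectations fails for $m=2$ and for cubes, and remains open for $m=3$. The statement on chance constraints fails for $m=3$.

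*Key words:* robust optimization, convex order, consistency, shrinkage, random polytope

## 1. Introduction

Robust Optimization (RO) turns samples $x_1,\dots,x_n$ of an unknown distribution $\mu$ on $\mathbb R^m$ into a decision by letting an adversary move each sample. Given a shape $\Delta$ and a radius $\epsilon$, one solves

$$\max_v:\ \frac1n\sum_{i=1}^n\min_{\delta\in\epsilon\Delta}f(v,x_i+\delta)\tag{1}$$

as a proxy for maximizing $\int f(v,x)\,d\mu(x)$. Xu, Caramanis and Mannor [20] showed that the objective of (1) is the worst expected utility over the set of distributions

$$\mathcal P_n(\epsilon)=\Big\{\nu:\ \nu\Big(\bigcup_{i\in S}(x_i+\epsilon\Delta)\Big)\ge\frac{|S|}n\ \text{ for all }S\subseteq\{1,\dots,n\}\Big\}.$$

This set contains a kernel density estimator. They deduced that (1) is consistent for bounded equicontinuous utilities when $\epsilon\to0$ and $n\epsilon^m\to\infty$, and proposed this as a tuning rule. They also studied the practice of shrinking the uncertainty set. Both topics lead to one question: how small can the set be before the robust value stops being a guarantee?

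We study this question for utilities that are concave in the uncertain parameter. Examples are newsvendor problems, two-stage linear programs with complete recourse and random right-hand sides, and linear regression with a convex loss. Call $\epsilon$ **valid** for the sample if

$$\frac1n\sum_{i=1}^n\min_{\delta\in\epsilon\Delta}f(x_i+\delta)\le\int f\,d\mu\qquad\text{for every concave }f:\mathbb R^m\to\mathbb R.\tag{2}$$

There is no error term in (2), and no bound on the size or slope of $f$. A valid radius therefore protects every decision in every such problem at once.

Let $D$ be the support of $\mu$. A valid radius is easily seen to be at least the **hull radius**

$$R_n=\min\{\epsilon\ge0:\ D\subseteq\operatorname{conv}(x_1,\dots,x_n)+\epsilon\Delta\}.$$

Our main result is that this necessary condition is sufficient, with probability tending to one, when $m\ge4$, the body $D$ is smooth and positively curved, and the density is continuous and positive. The smallest valid radius is defined through the unknown density, yet it can be read off from the support and the extreme points of the sample. If the support is unknown, it can be approximated by

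$$\hat R_n=\max_i\ \min\{\epsilon\ge0:\ x_i\in\operatorname{conv}(x_j:j\ne i)+\epsilon\Delta\}.$$

Computing $\hat R_n$ takes $n$ linear programs when $\Delta$ is a polytope.

**Relationship to earlier work.** The usual route to an out-of-sample guarantee makes the set of distributions contain $\mu$; see Mohajerin Esfahani and Kuhn [12] and, for (1), Bertsimas et al. [3]. This requires $\epsilon$ to reach the $\infty$-Wasserstein distance from the sample to $\mu$. For regular densities and $m\ge3$, that distance has order $(\log n/n)^{1/m}$ (Shor and Yukich [17], García Trillos and Slepčev [9]). Gao [8] obtains Wasserstein radii near $n^{-1/2}$ under regularity and complexity bounds on the losses. The class in (2) satisfies no such bounds.

Uniform deviations over convex sets have order $n^{-2/(m+1)}$ for $m\ge4$ (see Dudley [5], Bronshtein [4] and Stute [19]). These bounds have an additive error, so they do not control the rare events that decide (2). The order of $R_n$ is known from the theory of random polytopes (Bárány [2], Dümbgen and Walther [7]). Our contribution is to identify the smallest valid radius with $R_n$.

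This identity has the form of a hitting-time theorem, in which a global property appears as soon as its simplest obstruction disappears. Penrose [13] proves such theorems for connectivity of geometric graphs, and we borrow his division into small and large clusters. The closest analogue we know is the announcement of Raz and Pérez-Giménez [14] that, in dimension at least three, a random bipartite geometric graph has a perfect matching once it has no isolated vertex. Our uncertainty sets are too small for any matching to $\mu$, since their total volume tends to zero.

Section 2 gives the distributional meaning of validity. Section 3 states and proves the main theorem. Section 4 applies it to consistency and shrinkage, and Section 5 examines its assumptions.

**Notation:** Throughout, $\Delta$ is compact and convex with $0$ in its interior, so validity is preserved when $\epsilon$ increases. We write $\mu_n$ for the empirical distribution and set
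$$L=\log n,\qquad a=(m+1)/2.$$
The unit sphere is $\mathbb S$, and $B(u,s)=\{u'\in\mathbb S:|u'-u|\le s\}$. For a subset of $\mathbb S$ or $\mathbb R^{m-1}$, $|\cdot|$ denotes $(m-1)$-dimensional measure. The volume of the unit ball of $\mathbb R^{m-1}$ is $\omega$. Positive constants $c,C$ may change from line to line, and depend only on $\mu$, $\Delta$ and any parameter shown as a subscript. "W.h.p." means with probability tending to one as $n\to\infty$.

## 2. Distributional interpretation for concave utilities

Write $\mu\preceq\nu$ if $\int f\,d\nu\le\int f\,d\mu$ for all concave $f$. By Strassen [18], this means that $\nu$ is a mean-preserving spread of $\mu$. Validity asks only that $\mathcal P_n(\epsilon)$ contain such a spread. Part (i) below is an instance of the duality behind weak transport and projection in the convex order (Gozlan et al. [10], Alfonsi et al. [1]).

**Theorem 2.1** *Let $\mu$ have compact support $D$, and fix the sample.*

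*(i) A radius $\epsilon$ is valid if and only if $\mu\preceq\nu$ for some $\nu\in\mathcal P_n(\epsilon)$.*

*(ii) If $\epsilon<R_n$, the left side of (2) can exceed the right side by an arbitrary amount.*

*Proof.* Theorem 2.1 of [20] states that the left side of (2) equals $\inf_{\nu\in\mathcal P_n(\epsilon)}\int f\,d\nu$. Thus validity means $\sup_f\inf_\nu\int f\,d(\nu-\mu)\le0$. The set $\mathcal P_n(\epsilon)$ is convex and weakly compact, and the concave functions form a convex cone. The minimax theorem turns the condition into $\min_\nu\sup_f\int f\,d(\nu-\mu)\le0$, which proves (i).

For (ii), put $Q=\operatorname{conv}(x_1,\dots,x_n)+\epsilon\Delta$. This closed set does not contain $D$, so $\mu(Q)<1$. The function $-\operatorname{dist}(\cdot,Q)$ has robust value zero and negative expectation, and it can be multiplied by any positive number. □

## 3. The smallest valid radius

**Assumption 3.1** The samples are i.i.d. from $\mu$. The support $D\subset\mathbb R^m$, $m\ge2$, is a convex body whose boundary is $C^2$ with positive Gauss curvature. On $D$, the distribution $\mu$ has a continuous, strictly positive density $h^*$.

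For $u\in\mathbb S$, let $z(u)$ be the boundary point of $D$ with outer normal $u$. The map $z$ is bi-Lipschitz. Let $\gamma(u)$ be the Gauss curvature at $z(u)$, and put

$$w(u)=\max_{\delta\in\Delta}\langle u,\delta\rangle,\qquad \kappa(u)=\frac{2^a\omega}{m+1}\cdot\frac{h^*(z(u))\,w(u)^a}{\sqrt{\gamma(u)}}.$$

The fraction of samples that robustly belong to a set $Q$ is
$$\Pi_\epsilon(Q)=\tfrac1n\#\{i:\ x_i+\epsilon\Delta\subseteq Q\}.$$

**Theorem 3.1** *Suppose Assumption 3.1 holds and $m\ge4$. Fix $p\in(0,1)$. Then w.h.p. the following hold.*

*(i) A radius $\epsilon$ is valid if and only if $\epsilon\ge R_n$.*

*(ii) The inequality $\Pi_\epsilon(Q)\le\max\{\mu(Q),p\}$ holds for all closed convex $Q\subseteq\mathbb R^m$ if and only if $\epsilon\ge R_n$.*

*(iii) The radius $\hat\epsilon_n=(1+L^{-1/2})\hat R_n$ satisfies $R_n\le\hat\epsilon_n\le(1+2L^{-1/2})R_n$.*

*Moreover, in probability,*
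$$\frac{nR_n^{a}}{\log n}\longrightarrow\frac{m-1}{(m+1)\min_u\kappa(u)}.\tag{3}$$

The proof occupies the rest of this section. The complement of a convex set in $D$ is a union of caps, and robustification deepens each cap. We must show that the empirical mass of the deepened union is at least the true mass of the original union. We split the caps into clusters. Large clusters are handled by a localized deviation bound, and bounded ones by an inequality of Brunn–Minkowski type. The smallest clusters need a finer count, after which the only remaining obstruction is an empty cap. Only Lemma 3.6 uses $m\ge4$.

### 3.1 Caps

Define the depth of $x$ in direction $u$, and the cap of depth $t$, by

$$d_u(x)=\frac{\langle z(u)-x,u\rangle}{w(u)},\qquad K(u,t)=\{x\in D:d_u(x)<t\}.$$

Then $\min_{\delta\in\epsilon\Delta}d_u(x+\delta)=d_u(x)-\epsilon$. Comparing support functions gives
$$R_n=\max_u\min_i d_u(x_i).\tag{4}$$
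Likewise, $\hat R_n$ is the maximum over $u$ of the gap between the two smallest values of $d_u(x_i)$. The *trace* of $A\subseteq D$ is $\operatorname{tr}A=\{u\in\mathbb S:z(u)\in A\}$.

**Lemma 3.1** *Let $u,u'\in\mathbb S$ and $t>0$, with $t$ sufficiently small in (b) and (d).*

*(a) $K(u,t)$ lies within distance $C\sqrt t$ of $z(u)$, and $B(u,c\sqrt t)\subseteq\operatorname{tr}K(u,t)\subseteq B(u,C\sqrt t)$.*

*(b) $ct^{a-1}\le\partial_t\,\mu(K(u,t))\le Ct^{a-1}$.*

*(c) $|d_u-d_{u'}|\le C|u-u'|(\sqrt t+|u-u'|)$ on $K(u',t)$.*

*(d) $\mu(K(u',t)\setminus K(u,t))\ge c\min\{1,|u-u'|/\sqrt t\}\,t^a$.*

*Proof.* By Blaschke's rolling theorems [15], at every $z(u)$ the body $D$ lies between two tangent balls whose radii do not depend on $u$. Hence $d_u(x)\ge c|x-z(u)|^2$ on $D$, and $d_u(x)\le C|x-z(u)|^2$ on $\partial D$. This gives (a). For small $t$, the section $D\cap\{d_u=t\}$ lies between $(m-1)$-dimensional balls of radii $c\sqrt t$ and $C\sqrt t$ centered at $z(u)-tw(u)u$. This gives (b).

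The affine function $d_u-d_{u'}$ has gradient $q=u'/w(u')-u/w(u)$, with $|q|\le C|u-u'|$. Its value at $z(u')$ lies in $[0,C|u-u'|^2]$. Together with (a), this gives (c).

For (d), put $s=|u-u'|/\sqrt t$. If $s$ exceeds a large constant, the caps are disjoint by (a). Otherwise $u$ is close to $u'$, and the component of $q$ orthogonal to $u'$ has length at least $cs\sqrt t$. So on a fixed fraction of each section $D\cap\{d_{u'}=t'\}$ with $t/2\le t'<t$,
$$d_u-d_{u'}\ge cst-Cst^{3/2}\ge c_1st.$$
These points are outside $K(u,t)$ when $t'\ge t-c_1st$. Integrating over $t'$ proves (d). □

A *family* is a nonempty set $U\subseteq\mathbb S$ together with a bounded function $t:U\to(0,\infty)$. For $s\ge0$ put
$$A^s=\bigcup_{u\in U}K(u,t(u)+s).$$
The set $D\setminus A^s$ is compact and convex. The next lemma says that, locally, a single cap is the family that grows most slowly when deepened.

**Lemma 3.2** *Fix $M$. As $r\to0$, we have $\mu(K(u_0,r))=(1+o(1))\kappa(u_0)r^a$ uniformly in $u_0$. Also, uniformly over $u_0$ and all finite families with $t(u)\le Mr$ and $|u-u_0|\le M\sqrt r$ for $u\in U$,*
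$$\mu(A^r)^{1/a}\ge\mu(A^0)^{1/a}+(1-o(1))\kappa(u_0)^{1/a}r.$$

*Proof.* Write $x=z(u_0)+y-\zeta u_0$ with $y\perp u_0$. Locally $D=\{\zeta\ge\psi(y)\}$. On $|y|\le C_M\sqrt r$ the Hessian of $\psi$ is $H+o(1)$, where $H$ is positive definite and $\det H=\gamma(u_0)$. If $z(u)$ has coordinate $y_u$, then
$$d_u(x)=(1+o(1))\,\big[\zeta-\psi(y_u)-\langle\nabla\psi(y_u),y-y_u\rangle\big]/w(u_0).$$
Change variables by $\zeta=\psi(y)+w(u_0)r\tau$ and $y=\sqrt{2w(u_0)r}\,H^{-1/2}\xi$. The Jacobian is constant, $D$ becomes $\{\tau\ge0\}$, and
$$d_u=(1+o(1))\,r\,(\tau+|\xi-\xi_u|^2).$$

With $t_u=t(u)/r$, define for $s\in\mathbb R$
$$\Omega_s=\bigcup_{u\in U}\{\xi\in\mathbb R^{m-1}:|\xi-\xi_u|^2<t_u+s\},\qquad W(s)=\frac a\omega\int_{-\infty}^s|\Omega_{s'}|\,ds'.$$
The $t_u$ and $\xi_u$ are bounded, so $W$ is uniformly Lipschitz on bounded intervals. Computing the Jacobian and using continuity of $h^*$ gives
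$$\mu(A^{sr})=\kappa(u_0)r^a\,(W(s)+o(1)),\qquad s\in\{0,1\}.$$
The same computation for the single cap $K(u_0,r)$ gives $W=1$, which is the first claim. It remains to prove $(W^{1/a})'\ge1$ on $[0,1]$.

Fix $s$ and define $\ell$ by $|\Omega_s|=\omega\ell^{m-1}$. Then $t_u+s\le\ell^2$ for all $u$, so $\Omega_{s-e}$ is empty for $e\ge\ell^2$. Let $0<e<\ell^2$. Since $\sqrt h-\sqrt{h-e}$ decreases in $h$, the neighborhood of $\Omega_{s-e}$ of radius $\ell-\sqrt{\ell^2-e}$ lies in $\Omega_s$. The Brunn–Minkowski inequality in $\mathbb R^{m-1}$ yields
$$|\Omega_{s-e}|\le\omega(\ell^2-e)^{a-1}.$$
Integrating over $e$ gives $W(s)\le\ell^{2a}$. Hence $W'(s)=a\ell^{2(a-1)}\ge aW(s)^{1-1/a}$, as required. □

For families of arbitrary size we use a cruder estimate.

**Lemma 3.3** *Fix $p>0$. For sufficiently small $r$, every family with $\mu(A^0)\le1-p$ satisfies $A^r\ne D$ and*
$$\mu(A^r\setminus A^0)\ge c_p\,r\,|\operatorname{tr}A^{r/2}|.$$

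*Proof.* The function $\phi=\sup_{u\in U}(t(u)-d_u)$ is $C$-Lipschitz, and $A^s=D\cap\{\phi>-s\}$. The convex set $D\setminus A^0$ has volume at least $cp$ and bounded diameter. It therefore contains a ball with some center $o$ and radius $2s_p$, where $s_p>0$ does not depend on the family. For small $r$, we have $\phi\le-r$ on the concentric ball of radius $s_p$.

Consider a segment from $o$ to a point of $\partial D\cap A^{r/2}$. Its part where $-r<\phi<-r/2$ has length at least $cr$, lies in $A^r\setminus A^0$, and is at distance at least $s_p$ from $o$. Radial projection of $\partial D$ from $o$ onto $\mathbb S$ is bi-Lipschitz, with constants depending on $p$. Integration in polar coordinates finishes the proof. □

### 3.2 Locating the hull radius

Let $\rho=(L/n)^{1/a}$. Choose a maximal $\sqrt\rho$-separated set $\mathcal U_0\subset\mathbb S$, and extend it to a maximal $\sqrt\rho/L$-separated set $\mathcal U$. For large $n$, define the deterministic radius $r=r_n$ by

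$$\sum_{u\in\mathcal U}e^{-\lambda_u}=L^{2m},\qquad\text{where }\lambda_u=n\mu(K(u,r)).\tag{5}$$

The set $\mathcal U$ has $n^{(m-1)/(m+1)+o(1)}$ points. By Lemma 3.2 and continuity of $\kappa$, the sum in (5) at radius $(\theta L/n)^{1/a}$ equals $n^{(m-1)/(m+1)-\theta\min\kappa+o(1)}$. Thus $r$ exists, and (3) holds with $r$ in place of $R_n$. In particular $r\asymp\rho$, $nr^a\asymp L$ and $\lambda_u\asymp L$.

We will use the following *rounding rule*, which follows from Lemma 3.1(b),(c). Every cap of depth between $r/2$ and $2r$ contains a cap whose direction is the nearest point of $\mathcal U$ and whose depth is a multiple of $r/L$, smaller by at most $Cr/L$. The expected numbers of samples in the two caps differ by at most $C$.

**Lemma 3.4** *W.h.p., $R_n\ge r$, $\hat R_n\ge(1-1/L)r$, and both are at most $(1+C\log L/L)r$.*

*Proof.* Each cap $K(u,r)$, $u\in\mathcal U$, meets at most $CL^{m-1}$ others. By greedy coloring, some $\mathcal U'\subseteq\mathcal U$ has pairwise disjoint caps and $\sum_{\mathcal U'}e^{-\lambda_u}\ge cL^{m+1}$.

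Let $E_u$ be the event that $K(u,r)$ contains no sample. Let $E'_u$ be the event that it contains exactly one, and that this sample lies in $K(u,r/L)$. Then
$$\Pr(E_u)\sim e^{-\lambda_u},\qquad\Pr(E'_u)\ge cL^{1-a}e^{-\lambda_u}.$$
Both sums over $\mathcal U'$ diverge. Since $L^2/n\to0$, the multinomial formula gives $\Pr(E_u\cap E_{u'})\sim\Pr(E_u)\Pr(E_{u'})$ uniformly over distinct $u,u'\in\mathcal U'$, and likewise for $E'$. By Chebyshev's inequality, w.h.p. an event of each kind occurs. This proves the lower bounds.

Put $r'=(1+C_1\log L/L)r$. By Lemma 3.1(b), $n\mu(K(u,r'))\ge\lambda_u+cC_1\log L$. The probability that some such cap with $u\in\mathcal U$ has fewer than two samples is at most $CL^{2m+1-cC_1}$, which tends to zero for large $C_1$. By the rounding rule, every cap of depth $r'+Cr/L$ then contains two samples. This proves the upper bounds. □

### 3.3 A localized deviation bound

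Call the sets $B(u,\sqrt\rho)$, $u\in\mathcal U_0$, *cells*. Two cells are adjacent if they meet, and this graph is connected and has bounded degree. A *patch* is a connected collection of cells. At most $C^b$ patches of $b$ cells contain a given cell. There are at most $n$ cells when $n$ is large.

Let $\mathcal A$ be the class of sets $A=D\setminus Q$ with $Q\subseteq D$ nonempty, compact and convex. Let $\mathcal A_b$ consist of those whose trace is covered by a patch of $b$ cells. For these, $|\operatorname{tr}A|\le Cbr^{a-1}$.

The next lemma localizes Dudley's method of approximating a convex set from exterior points [5]. Part (c) uses the coding argument of Kolmogorov and Tikhomirov [11].

**Lemma 3.5** *Every $A\in\mathcal A$ satisfies $\mu(A)\le C|\operatorname{tr}A|$. Furthermore, for $\theta>0$ there are sets $G_\theta(A)\subseteq A$ with the following properties for large $n$.*

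*(a) If $A\in\mathcal A_b$, then $\mu(A\setminus G_\theta(A))\le C\theta br^a$.*

*(b) Let $\theta\ge1$ and $N=C_2b\theta^{1-a}$, where $C_2\ge1$ is a suitable constant. Then $G_\theta$ takes at most $e^{3LN}$ values on $\mathcal A_b$. If $N<1$, its only value is $\emptyset$.*

*(c) Fix $\theta\le1$. On the sets whose trace is covered by a given patch of $b$ cells, $G_\theta$ takes at most $e^{C_\theta b}$ values.*

*Proof.* Put $y(u)=z(u)+u$. These are exactly the points at distance one from $D$. Let $g=\operatorname{dist}(\cdot,Q)$, and let $\pi$ be the projection onto $Q$. If $u\in\operatorname{tr}A$, then $g(y(u))>1$. Otherwise $g(y(u))=1$ and $\nabla g(y(u))=u$.

Whenever $g(y),g(y')\ge1$,
$$0\le g(y')-g(y)-\langle\nabla g(y),y'-y\rangle\le\tfrac12|y'-y|^2,\qquad|\nabla g(y')-\nabla g(y)|\le|y'-y|.\tag{6}$$
The first two inequalities follow from convexity and from $g(y')\le|y'-\pi(y)|$. The last holds because $y-\pi(y)$ is 1-Lipschitz, as is normalization of vectors of length at least one.

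Put $\delta=\theta r$. If $\delta>1$, set $G_\theta(A)=\emptyset$. Otherwise fix a maximal $\sqrt\delta$-separated set $\mathcal V\subset\mathbb S$, independent of $A$. For $u\in\mathcal V$, set $j_u=\lfloor(g(y(u))-1)/\delta\rfloor$ if $B(u,\sqrt\delta)\subseteq\operatorname{tr}A$, and $j_u=0$ otherwise. In the second case some $u'\in B(u,\sqrt\delta)$ has $z(u')\in Q$, so $g(y(u))\le|y(u)-z(u')|\le1+C\delta$. In both cases,
$$g(y(u))-C\delta\le1+\delta j_u\le g(y(u)).$$
Define
$$G_\theta(A)=\{x\in D:\ |x-y(u)|<1+\delta j_u\text{ for some }u\in\mathcal V\}.$$
This set lies in $A$, and points $u$ with $j_u=0$ contribute nothing to it.

Let $x\in A$. The ray from $\pi(x)$ through $x$ reaches some $y(u')$ beyond $x$. There $g(y(u'))=|y(u')-x|+g(x)>1$, so $u'\in\operatorname{tr}A$. Moreover $x$ is the image of $(u',g(x))$ under the map
$$(u,s)\mapsto\pi(y(u))+s\nabla g(y(u)),$$
which is $C$-Lipschitz for $0\le s\le\operatorname{diam}D$. Consequently
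$$\mu\{x\in A:g(x)\le s\}\le Cs\,|\operatorname{tr}A|.\tag{7}$$
This proves the first assertion, and also (a) when $\delta>1$.

The functions $g$ and $|\cdot-x|$ both satisfy (6) and have the same gradient at $y(u')$. For the point $u\in\mathcal V$ nearest to $u'$, it follows that
$$|y(u)-x|\le g(y(u))-g(x)+C\delta.$$
Thus $x\in G_\theta(A)$ unless $g(x)\le C\delta$. Now (7) gives (a).

At most $C|\operatorname{tr}A|\,\delta^{1-a}\le N$ of the $j_u$ are nonzero. For $\theta\ge1$, each pair $(u,j_u)$ has at most $n^2$ possible values. This gives (b).

For (c), record three items at each $u\in\mathcal V$: the integer $\lfloor(g(y(u))-1)/\delta\rfloor$, the vector $\nabla g(y(u))$ rounded to precision $\sqrt\delta$, and whether $B(u,\sqrt\delta)\subseteq\operatorname{tr}A$. Join points of $\mathcal V$ at distance at most $2\sqrt\delta$; the resulting graph is connected. By (6), the record at a vertex leaves at most $C$ possibilities for the record at a neighbor.

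Records outside the patch are known, and at most $C_\theta b$ vertices lie inside it. Exploring the graph from the known vertices proves (c). If no vertex lies outside the patch, the first record has at most $n^C$ possibilities. This factor is absorbed, because in that case $C_\theta b\ge\#\mathcal V\ge L$. □

**Lemma 3.6** *Let $m\ge4$. For every $\eta>0$ there is $b_0$ such that, w.h.p.,*
$$\mu_n(A)\ge\mu(A)-\eta\,br^a\qquad\text{for all }b\ge b_0\text{ and all }A\in\mathcal A_b.$$

*Proof.* Fix a small $\theta_0$ and a large $T$. Put $b_0=T^{a-1}$, and for $j\ge1$ put $\theta_j=2^{j-1}T$ and $N_j=C_2b\theta_j^{1-a}$. Write $G_j=G_{\theta_j}(A)$. These sets are empty after at most $CL$ steps, so
$$1_{G_0}=\sum_{j\ge0}(1_{G_j}-1_{G_{j+1}}).$$
For fixed sets $G,G'$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$\Big|\int(1_G-1_{G'})\,d(\mu_n-\mu)\Big|\le\sqrt{2\mu(G\triangle G')x/n}+2x/n.\tag{8}$$

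Consider $j\ge1$. The $j$th term vanishes unless $N_j\ge1$. There are at most $e^{6LN_j}$ pairs $(G_j,G_{j+1})$, and each has $\mu(G_j\triangle G_{j+1})\le C\theta_jbr^a$. Apply (8) with $x=9LN_j$ and recall that $L/n\asymp r^a$. Except with probability $2n^{-3}$, all these pairs have deviation at most $Cbr^a\theta_j^{1-a/2}$.

Consider $j=0$. Since $b\ge b_0$, we have $N_1\ge1$. By Lemma 3.5(b),(c), the number of pairs is at most $nC^be^{C_{\theta_0}b}e^{3LN_1}$. For large $n$ this is at most $e^{6LN_1}$, uniformly in $b$. So the bound for $j=1$ also applies to $j=0$.

Take a union bound over $b\le n$ and $j\le CL$. Because $a>2$, the deviations form a convergent geometric series. Hence w.h.p.
$$\mu_n(A)\ge\mu_n(G_0)\ge\mu(A)-C(\theta_0+T^{1-a/2})\,br^a.$$
Choose $\theta_0$ and $T$ so that the coefficient is at most $\eta$. □

### 3.4 Proof of Theorem 3.1

Part (iii) and the limit (3) follow from Lemma 3.4. The "only if" statements in (i) and (ii) follow from Theorem 2.1(ii) and the set $Q$ used in its proof. By monotonicity it remains to treat $\epsilon=R_n$, and we may assume $r\le R_n\le2r$.

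**Reduction of (ii) to clusters.** A nonempty closed convex set of measure less than $p$ has a convex neighborhood of measure exactly $p$. So it suffices to consider $Q$ with $p\le\mu(Q)<1$.

Associate with $Q$ the family $t(u)=\inf_Qd_u$, $U=\{u:t(u)>0\}$. By separation, $A^0=D\setminus Q$. If $x\in A^\epsilon$, then $x+\epsilon\Delta\not\subseteq Q$. It therefore suffices to show that w.h.p.

$$\mu(A^0)\le\mu_n(A^{R_n})\qquad\text{for every family with }\mu(A^0)\le1-p.\tag{9}$$

Caps are relatively open, so $A^0$ is an increasing union of finite subunions. We may thus assume the family is finite.

Join $u,u'\in U$ when $K(u,t(u)+2r)$ meets $K(u',t(u')+2r)$, and call the connected components *clusters*. Different clusters have disjoint sets $A^{R_n}$. It is enough to prove (9) for a single cluster.

For a cluster, consider $\bigcup_{u\in U}B(u,C_0\sqrt{t(u)+r})$. If $C_0$ is large, Lemma 3.1(a) shows that this set is connected and contains $\operatorname{tr}A^r$. The cells meeting it form a patch, of size $b$ say, and so $A^r\in\mathcal A_b$. The Vitali covering lemma and Lemma 3.1(a) give
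$$br^{a-1}\le C\Big|\bigcup_{u\in U}B\big(u,c\sqrt{t(u)+r}\big)\Big|\le C|\operatorname{tr}A^{r/2}|.$$
By Lemma 3.3 there is therefore $\eta>0$, depending on $p$, with
$$\mu(A^r)\ge\mu(A^0)+\eta\,br^a.\tag{10}$$
Let $b_0$ be given by Lemma 3.6 for this $\eta$.

Let $u_1\in U$ maximize $t$, let $u_2\in U$ be farthest from $u_1$, and put
$$\sigma=t(u_1)/r+|u_2-u_1|/\sqrt r,\qquad E=K(u_1,r+t(u_1))\cup K(u_2,r)\subseteq A^r.$$
Lemma 3.1(b),(d) gives
$$\mu(E)\ge\mu(K(u_1,r))+c\min\{\sigma,1\}\,r^a.\tag{11}$$
If $\sigma\le1$, Lemma 3.1(c) gives $A^0\subseteq K(u_1,C\sigma r)$, whence
$$n\mu(A^0)\le C\sigma^aL.\tag{12}$$

We use the Chernoff bound in the following form. A binomial variable with mean $M$ is at most $k\le M$ with probability at most $e^{-I(k,M)}$, where
$$I(k,M)=M-k-k\log(M/k).$$
On $0\le k\le M$, the function $I$ is homogeneous of degree one, decreasing in $k$ and increasing in $M$. Let $\sigma_0\le1$ be a small constant, chosen in Case 3. The following four cases cover all clusters.

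**Case 1: $b\ge b_0$.** Lemma 3.6 and (10) give $\mu_n(A^r)\ge\mu(A^0)$.

**Case 2: $n\mu(A^0)\le1$.** Since $t(u_1)>0$, Equation (4) shows that $K(u_1,t(u_1)+R_n)$ contains a sample. So $\mu_n(A^{R_n})\ge1/n\ge\mu(A^0)$. This is the only case in which the radius $r$ does not suffice.

**Case 3: $n\mu(A^0)>1$ and $\sigma\le\sigma_0$.** By (12), $\sigma\ge cL^{-1/a}$. Let $\tau$ be the power of two with $\tau\le\sigma<2\tau$.

Apply the rounding rule to both caps of $E$. This produces a set $E'\subseteq A^r$. Let $u'\in\mathcal U$ be the rounding of $u_1$. For each $u'$ there are at most $L^C$ possible pairs $(E',\tau)$. Since $\tau L\to\infty$, (11) gives
$$\lambda_{u'}+c_2\tau L\le n\mu(E')\le CL.$$
If the cluster violates (9), then by (12) the set $E'$ contains at most $C\tau^aL$ samples. For a fixed pair $(E',\tau)$, this has probability at most
$$\exp\big(-\lambda_{u'}-c_2\tau L+C\tau^aL\log(C/\tau^a)\big)\le\exp(-\lambda_{u'}-c_2\tau L/2).$$
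The last step holds for small enough $\sigma_0$, because $a>1$. By (5), the probability of any violation in this case is at most $L^{C+2m}\exp(-cL^{1-1/a})$, which tends to zero.

**Case 4: $b<b_0$ and $\sigma>\sigma_0$.** Let $u_0\in\mathcal U_0$ be the center of a cell of the patch. The patch has diameter at most $2b_0\sqrt\rho$, so Lemma 3.2 applies with a constant $M$ depending on $b_0$. Define $s$ by $n\mu(A^r)=\lambda_{u_0}(1+s)^a$. By (11) and the bounded size of the cluster, $s$ lies in a fixed compact subinterval of $(0,\infty)$ for large $n$. Lemma 3.2 gives
$$n\mu(A^0)\le\lambda_{u_0}(s^a+o(1)).$$

Since $a\ge2$, for $s,x>0$ we have
$$\frac{(s+x)^a-s^a}{s+x}\ge(s+x)^{a-2}\,\frac{x(2s+x)}{s+x}>x^{a-1}.$$
Therefore
$$I\big(s^a,(1+s)^a\big)=a\int_0^1\frac{(s+x)^a-s^a}{s+x}\,dx>1.\tag{13}$$
Thus the Chernoff exponent of a violation is strictly larger than that of an empty cap.

By (13), compactness and Lemma 3.5(a), there are constants $\beta,\theta>0$ such that, for large $n$, the set $G=G_\theta(A^r)$ satisfies
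$$\mu(G)>\mu(A^0),\qquad I\big(n\mu(A^0),n\mu(G)\big)\ge(1+\beta)\lambda_{u_0}.$$
A violation of (9) forces $\mu_n(G)<\mu(A^0)$. It therefore forces the event
$$\mu_n(G)<\mu(G)\quad\text{and}\quad I\big(n\mu_n(G),n\mu(G)\big)\ge(1+\beta)\lambda_{u_0}.$$
For fixed $G$ and $u_0$, this event has probability at most $e^{-(1+\beta)\lambda_{u_0}}$. By Lemma 3.5(c), each $u_0$ has a bounded number of possible sets $G$. By (5), the total probability is $O(L^{2m}n^{-c\beta})$, which tends to zero.

This proves (9), and hence (ii).

**Proof of (i).** Apply Lemma 3.6 to the patch of all cells, for which $br^a\le Cr$. For any fixed $\eta'>0$, w.h.p.
$$\mu_n(Q)\le\mu(Q)+\eta'r\qquad\text{for all compact convex }Q\subseteq D.\tag{14}$$
Assume (14), and assume (ii) with $p=1/2$. For concave $f$, put $Q_t=\{f\ge t\}$. The left side of (2) minus the right side equals
$$\int_{\mathbb R}\big[\Pi_{R_n}(Q_t)-\mu(Q_t)\big]\,dt.$$
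Let $t_0$ be a median of $f$ under $\mu$, and let $t_1=f(x^*)=\max_Df$. For $t\le t_0$ the integrand is nonpositive by (ii). For $t>t_1$ it is zero.

For $t_0<t\le t_1$, put $Q'_t=\{x\in D:x+r\Delta\subseteq Q_t\}$. This is a compact convex subset of $Q_t$. By (14), the integrand is at most
$$\eta'r-\mu(Q_t\setminus Q'_t).$$
Suppose also that $t\le(t_0+t_1)/2$. By concavity, $Q_t\supseteq\frac12x^*+\frac12(Q_{t_0}\cap D)$. Hence $p_0\le\mu(Q_t)\le1/2$, where $p_0>0$ depends only on $\mu$. Apply Lemma 3.3 and the first assertion of Lemma 3.5 to the family associated with $Q_t$:
$$\mu(Q_t\setminus Q'_t)\ge\mu(A^r\setminus A^0)\ge cr\,|\operatorname{tr}A^0|\ge cr\,\mu(A^0)\ge c_3r.$$
The integral over $(t_0,t_1]$ is thus at most $(t_1-t_0)(\eta'-c_3/2)r$. Taking $\eta'=c_3/2$ proves (i). □

**Remark 3.1** The shape $\Delta$ need not be smooth or symmetric. If it is a simplex, the inner minimum in (1) takes only $m+1$ evaluations of $f$ per sample, for any concave utility.

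**Remark 3.2** The uncertainty sets must be allowed to leave the support. Suppose they are replaced by $(x_i+\epsilon\Delta)\cap D$, as is common. Validity then requires their convex hull to equal $D$. Every boundary point is extreme, so the sets themselves must cover $\partial D$. This fails w.h.p. when $\epsilon=o(n^{-1/m})$.

## 4. Implications of Theorem 3.1

Throughout this section, Assumption 3.1 holds and $m\ge4$.

### 4.1 Consistency of sampled problems

A *concave problem* consists of an arbitrary nonempty decision set and utilities $f(v,\cdot)$ that are finite and concave on $\mathbb R^m$, with $\sup_v\int f(v,x)\,d\mu(x)<\infty$. We assume no boundedness, equicontinuity or regularity in $v$. Call a sequence of radii $\epsilon_n$ *consistent* for the problem if the expected utility of any $1/n$-optimal solutions $v(n)$ of (1) converges in probability to this supremum.

**Corollary 4.1** *Let $\epsilon_n$, possibly data dependent, tend to zero in probability. It is consistent for every concave problem if and only if $\epsilon_n\ge R_n$ w.h.p. In particular, $\hat\epsilon_n$ is consistent for every concave problem. If an optimal decision exists, the optimality gap under $\hat\epsilon_n$ is $O_P((\log n/n)^{2/(m+1)})$.*

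*Proof.* When $\epsilon_n$ is valid, every fixed $v$ satisfies
$$\int f(v(n),x)\,d\mu(x)\ge\frac1n\sum_i\min_{\delta\in\epsilon_n\Delta}f(v,x_i+\delta)-\frac1n.$$
Since $f(v,\cdot)$ is locally Lipschitz, the right side is $\int f(v,x)\,d\mu(x)+O_P(\epsilon_n+n^{-1/2})$. With Theorem 3.1, this proves sufficiency and the rate.

For necessity, take one decision with constant utility $-1$. Add one decision for each polytope $P$ with rational vertices that does not contain $D$, with utility
$$f(P,x)=-2\operatorname{dist}(x,P)\Big/\int\operatorname{dist}(\cdot,P)\,d\mu.$$
If $\epsilon_n<R_n$, one of these polytopes contains all the uncertainty sets and has robust value zero. For $n\ge2$, every $1/n$-optimal decision is then a polytope, and its optimality gap is one. □

At $\epsilon=0$ the last example shows that the unrobustified sampled problem can be inconsistent.

Theorem 3.1(ii) has a similar consequence for chance constraints. Consider any system of constraints that defines, for each decision, a closed convex set of parameters. W.h.p., every decision that satisfies the system robustly at radius $\hat\epsilon_n$ on a fraction $q>p$ of the samples satisfies it with true probability at least $q$. No correction for the number of constraints or decision variables is needed.

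### 4.2 How far the uncertainty set can be shrunk

In [20], shrinkage is interpreted as a mixture of a nominal and an adversarial scenario. For sampled concave problems, Theorem 3.1 gives a second explanation and determines how much shrinkage is safe. Let $\bar\epsilon_n$ be the infimum of the radii with $\mu\in\mathcal P_n(\epsilon)$.

**Corollary 4.2** *W.h.p., the shrunken radius $\alpha\bar\epsilon_n$ is valid exactly when $\alpha\ge R_n/\bar\epsilon_n$, and*
$$R_n/\bar\epsilon_n\le C(\log n)^{2/(m+1)}\,n^{-(m-1)/(m(m+1))}.$$
*Moreover, w.h.p. $\mathcal P_n(R_n)$ contains a mean-preserving spread of $\mu$, while all its members are at total variation distance $1-o(1)$ from $\mu$.*

*Proof.* Every member of $\mathcal P_n(\epsilon)$ is supported on the union of the uncertainty sets, which has $\mu$-measure at most $Cn\epsilon^m$. Hence $\bar\epsilon_n\ge cn^{-1/m}$. By (3), $nR_n^m\to0$ in probability. Now apply Theorems 2.1 and 3.1. □

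## 5. Limits: low dimension and corners

Theorem 3.1 does not extend as it stands to $m\le3$ or to all convex supports. Part (ii) below adapts the multiscale construction that Shor [16] used for planar matching. Dudley [6] showed that convex sets in $\mathbb R^3$ are a borderline class for empirical processes.

**Theorem 5.1**

*(i) Under Assumption 3.1 with $m=2$, w.h.p. $R_n$ is not valid.*

*(ii) Under Assumption 3.1 with $m=3$, there is $p>0$ such that w.h.p. some closed convex $Q$ has $\Pi_{R_n}(Q)>\mu(Q)\ge p$.*

*(iii) If $\mu$ is uniform on $[0,1]^m$ and $\Delta=[-1,1]^m$, the probability that $R_n$ is not valid stays bounded away from zero as $n\to\infty$.*

*Proof.* (i) For linear $f$, inequality (2) requires $\epsilon\ge c\,|\int x\,d(\mu_n-\mu)|$. By the central limit theorem this quantity has exact order $n^{-1/2}$ in probability. Lemma 3.4 gives $R_n\le C(L/n)^{2/3}$ w.h.p.

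(ii) Choose affine coordinates in which $D\supseteq[0,1]^2\times[-1,4]$. If $|g|\le1$ and $\|\nabla^2g\|\le2$, the set
$$Q_g=\{(y,\zeta):\ y\in[0,1]^2,\ |y|^2+g(y)\le\zeta\le4\}$$
is convex and has measure at least a constant $p>0$. Put $\Xi=n(\mu_n-\mu)$. We construct $g$ with $\Xi(Q_g)$ large.

Let $M=\lceil L\rceil$, $J=\lfloor L/(10\log M)\rfloor$, $s_j=M^{-j}$, and $\theta=c_4/\sqrt J$ with $c_4$ small. Level-$j$ squares are the squares of side $s_j$ in the regular grid on $[0,1]^2$. Fix a smooth nonzero $\varphi\ge0$ with compact support in $(0,1)^2$.

Start with $g_0=0$ and declare the unit square active. To obtain $g_j$, take each level-$j$ square $P$ whose parent is active, with lower corner $y_P$, and add $\pm\theta s_j^2\varphi((y-y_P)/s_j)$. Choose the sign that makes $\Xi(Q_g)$ larger. Declare $P$ active if $\|\nabla^2g_j\|\le1$ on it. Squares with inactive parents are inactive. Then $|g_J|\le1$ and $\|\nabla^2g_J\|\le1+C\theta\le2$.

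*At least half of the area stays active, whatever the signs.* The increment $H_j=\nabla^2(g_j-g_{j-1})$ is bounded by $C\theta$, has mean zero on level-$j$ squares, and oscillates by at most $C\theta/M$ on level-$(j+1)$ squares. Its averages $\bar H_j$ over level-$(j+1)$ squares are therefore martingale differences under Lebesgue measure. Since $J\le M$, a square that first becomes inactive at level $j$ satisfies
$$\Big\|\sum_{i\le j}\bar H_i\Big\|\ge1-C\theta\ge\tfrac12$$
throughout. By Doob's inequality, the inactive area is at most $CJ\theta^2\le1/2$.

*Each level gains at least $c\sqrt{n\theta}$.* The gain on $P$ is $\max\{\Xi(E_P^-),-\Xi(E_P^+)\}$, where $E_P^\pm$ are the regions swept by raising and lowering the graph. Each has expected sample count of order $N_j=n\theta s_j^4\ge\sqrt n$.

Fix a parent square and the earlier signs that affect it. The regions belonging to its $M^2$ children are then deterministic and disjoint. Under a Poisson sample of intensity $n\mu$, the gains divided by $\sqrt{N_j}$ are independent, have means bounded below by a positive constant, and have uniformly bounded exponential moments. So the total gain is at least $cM^2\sqrt{N_j}$, except with probability $e^{-cM^2}$. Conditioning on exactly $n$ points multiplies this probability by at most $C\sqrt n$.

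There are at most $JM^{2J}2^J\le n$ choices of level, parent and earlier signs. Hence w.h.p. the bound holds for all of them, and each level gains at least $cs_j^{-2}\sqrt{N_j}=c\sqrt{n\theta}$. Since $\Xi(Q_{g_0})=O_P(\sqrt n)$, w.h.p.
$$\mu_n(Q_{g_J})-\mu(Q_{g_J})\ge c\,n^{-1/2}(L/\log L)^{3/4}.$$

Take $Q=Q_{g_J}+R_n\Delta$. Then $\Pi_{R_n}(Q)\ge\mu_n(Q_{g_J})$ and $\mu(Q)\le\mu(Q_{g_J})+CR_n$. Lemma 3.4 gives $R_n\le C\sqrt{L/n}$ w.h.p., which proves (ii).

(iii) Put $s=n^{-1/m}$ and fix $T$ with $T^{m+1}/(m+1)!>T+m$. Let $\Sigma(x)$ be the sum of the coordinates of $x$. Consider the event that every corner cube of side $s$ contains a sample, while $\{\Sigma<(T+m)s\}$ contains only one. By Poisson approximation, its probability has a positive limit.

On this event $R_n\le s$. For $f=-(Ts-\Sigma)_+$, the robust value at radius $s$ is at least $-(T+m)s/n$. The expectation is $-T^{m+1}s/(n(m+1)!)$, which is smaller. So $s$ is not valid, and neither is $R_n$. □

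## 6. Conclusion

We considered continuous positive densities on smooth, positively curved convex supports in fixed dimension at least four. In this setting, w.h.p., sample-based RO underestimates every concave expected utility as soon as the convex hull of its uncertainty sets covers the support. The same radius is the threshold for consistency over all concave problems and the limit of safe shrinkage, and a leave-one-out rule estimates it from the data alone.

The results are asymptotic and do not supply a confidence level at a given sample size. We have not decided whether Theorem 3.1(i) holds for $m=3$. Theorem 5.1(ii) shows that the corresponding statement for individual convex sets is false there.
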